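\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb}

\def\<{\langle}
\def\>{\rangle}
\def\rr{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cala{\mathcal{A}}
\def\calo{\mathcal{O}}
\def\call{\mathcal{L}}
\def\g{\gamma}
\def\b{\beta}
\def\vp{\varepsilon}
\def\vf{\varphi}
\def\La{\Lambda}
\def\na{\nabla}
\def\Res{{\rm Re}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}[theorem]{Remark}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{Internal stabilization of the Oseen--Stokes equations by one Stratonovich noise with the least number of actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We stabilize the Oseen--Stokes system with steady $C^2$ coefficients in a smooth bounded domain $\calo\subset\rr^d$, $d=2,3$, by a linear Stratonovich feedback which is driven by a single Brownian motion and supported in an arbitrary open subset. The decay has any prescribed exponential rate and holds both with probability one and in the moment of any prescribed order. The number of actuators is the largest geometric multiplicity of the eigenvalues to be moved, and this is optimal. Given actuators which are not contained in a finite-dimensional invariant subspace achieve by noise exactly the rates that they achieve by deterministic feedback. With more actuators, the measurements too can be confined to the control region. The controllers also stabilize $C^2$ steady Navier--Stokes flows, locally and with high probability.
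\end{abstract}
\end{frontmatter}

\section{Introduction and statement of the problem}

We study the stabilization by noise of the Oseen--Stokes system
\begin{equation}\label{e1}
\begin{array}{l}
\dfrac{\partial X}{\partial t}-\nu\Delta X+(f\cdot\na)X+(X\cdot\na)g=\na q+u,\quad \na\cdot X=0\quad\mbox{in }(0,\infty)\times\calo,\\[2mm]
X=0\ \mbox{ on }(0,\infty)\times\partial\calo,\qquad X(0)=x.
\end{array}
\end{equation}
The set $\calo\subset\rr^d$, $d=2,3$, is open, bounded, connected and smooth, $\nu>0$, and $f,g\in C^2(\overline\calo;\rr^d)$. When $f=g=X_e$ is a steady Navier--Stokes flow, \eqref{e1} governs the small disturbances of $X_e$.

Given a nonempty open set $\calo_0\subset\calo$, we look for a controller
\begin{equation}\label{e2}
u=\sum_{i=1}^m\<X,\zeta_i\>\,\phi_i\circ\dot\b .
\end{equation}
Here $\b$ is one real Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\PP)$ satisfying the usual conditions, and $\circ$ indicates the Stratonovich integral. The actuators $\phi_i$ and the sensors $\zeta_i$ are real, time-independent fields in $(L^2(\calo))^d$, and the $\phi_i$ vanish outside $\calo_0$.

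The closest earlier result is due to Barbu \cite{Bs}. He takes the first $N$ eigenvalues of the Oseen--Stokes operator, with $N$ so large that they include the unstable ones and have a positive sum; in his main theorem they are assumed semisimple. With $N$ actuators, $N-1$ independent Brownian motions and sensors distributed over all of $\calo$, he obtains almost sure decay at some positive rate. He leaves the nonlinear problem open. We improve this as follows.

\begin{itemize}
\item One Brownian motion gives any prescribed rate $\g$, almost surely and in any prescribed moment, with no spectral assumption. The number of actuators is the largest geometric multiplicity of the eigenvalues with real part at most $\g$, and it cannot be reduced (Theorem \ref{t1}). If these eigenvalues are simple, however many they are, one actuator and one sensor suffice.
\item If the actuators are given and are not contained in a finite-dimensional invariant subspace, then \eqref{e2} achieves exactly the same rates as deterministic feedback (Theorem \ref{t2}).
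\item With more actuators, the sensors can also be supported in $\calo_0$ (Theorem \ref{t3}).
\item The controllers designed for a moment of order $p>8$ stabilize $X_e$ locally for the Navier--Stokes equations. The probability of failure is at most of the order of the $p$-th power of the initial disturbance (Theorem \ref{t4}).
\end{itemize}

Stabilization by Stratonovich noise goes back to Arnold, Crauel and Wihstutz \cite{ACW}; see also \cite{Ar}, \cite{CDI} for the use of a single skew-symmetric matrix, and \cite{KW} for systems in companion form. In finite dimension the trace of the drift limits the decay rate, so Theorem \ref{t2} is an infinite-dimensional phenomenon. Linear PDEs with noise acting on the whole domain are treated in \cite{CR,Kw}. Localized It\^o controllers were designed in \cite{Bi} for \eqref{e1} and in \cite{BD} for the Navier--Stokes equations. A linear It\^o controller does not change $\E X$ in \eqref{e1}, and so it stabilizes no moment of order $p\ge1$. For deterministic feedback, including the role of the geometric multiplicity, see \cite{BT,BaT,LPT}, and \cite{XXZ} for quantitative rapid stabilization. In the recent works \cite{AHR,HLP} the noise is a disturbance and the control acts in the drift.

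We do not use the averaging by random rotations of \cite{ACW}, on which \cite{Bs} rests. Instead we arrange that the It\^o--Stratonovich correction reproduces a deterministic feedback while the martingale term has little effect. This principle is known from the scaling limits of transport noise \cite{Ga,FL}. The task here is to realize it through a few fixed actuators.

\section{The stabilizing feedback controller with one noise}

Let $H$ and $V$ be the closures of the divergence free fields of $C_0^\infty(\calo;\rr^d)$ in $L^2$ and in $H^1$, respectively. We write $\<\cdot,\cdot\>$ and $|\cdot|$ for the scalar product and norm of $L^2$, $P$ for the Leray projector, and $A=-P\Delta$ for the Stokes operator, with $D(A)=V\cap(H^2(\calo))^d$. Set
$$\cala y=P\big(-\nu\Delta y+(f\cdot\na)y+(y\cdot\na)g\big),\qquad D(\cala)=D(\cala^*)=D(A).$$
Eigenvalues and eigenvectors always refer to the complexification.

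The letter $\La$ will denote the sum of $\cala$ and a bounded operator on $H$. Such an operator comes from a form on $V$ satisfying G\aa rding's inequality. Hence $e^{-t\La}$ is an analytic semigroup, compact for $t>0$, and each half-plane $\Res\lambda\le\g$ contains finitely many eigenvalues of $\La$, all of finite multiplicity. We call $\La$ \emph{stable} if $\|e^{-t\La}\|$ decays exponentially. This happens exactly when $\La$ has no eigenvalue with $\Res\lambda\le0$. A finite-dimensional subspace is \emph{invariant} for $\La$ if it lies in $D(A)$ and $\La$ maps it into itself or, equivalently, if the semigroup preserves it.

The closed loop system \eqref{e1}, \eqref{e2} is
\begin{equation}\label{e3}
dX+\cala X\,dt=RX\circ d\b,\quad X(0)=x,\qquad R=\sum_{i=1}^m\<\cdot,\zeta_i\>P\phi_i .
\end{equation}
Its solution is the mild solution of the It\^o equation $dX+\cala X\,dt=\frac12R^2X\,dt+RX\,d\b$. We say that $R$ is \emph{$(\g,p)$-stabilizing} if there are $\delta>0$ and a random variable $\eta\in L^p(\Omega)$ such that
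\begin{equation}\label{e4}
\PP\big[\,|X(t)|\le\eta\,e^{-(\g+\delta)t}|x|,\ \forall t\ge0\,\big]=1\qquad\mbox{for every }x\in H.
\end{equation}
Let
$$m(\g)=\max_{\Res\lambda\le\g}\dim\ker(\cala-\lambda).$$
Our main result is the following.

\begin{theorem}\label{t1}
Let $\g>0$, $2\le p<\infty$ and $m=m(\g)$. There are $\phi_1,\dots,\phi_m\in C_0^\infty(\calo_0;\rr^d)$ and $\zeta_1,\dots,\zeta_m\in H$ for which the solution of \eqref{e3} satisfies \eqref{e4}.

If fewer than $m(\g)$ actuators are used then, whatever the sensors and the number of Brownian motions, there is $x\in H$ such that $\inf_{t\ge0}e^{\g t}|X(t)|>0$ almost surely.
\end{theorem}

It will follow from a criterion for given actuators. Put $U={\rm span}\{P\phi_i\}_{i=1}^m$, so that the operators $R$ in \eqref{e3} are the elements of $L(H,U)$. Define, with $\inf\emptyset=+\infty$,
$$\g_U=\inf\{\Res\lambda;\ \cala^*\vf=\lambda\vf\mbox{ for some }\vf\ne0\mbox{ orthogonal to }U\}.$$
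We shall use the condition
\begin{itemize}
\item[(H)] \emph{$U$ is not contained in a finite-dimensional invariant subspace of $\cala$.}
\end{itemize}
It holds, for instance, as soon as one $P\phi_i$ lies outside $D(A)$.

\begin{theorem}\label{t2}
Assume {\rm(H)} and let $\g>0$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\g<\g_U$.
\item[\rm(b)] $\cala-\g-K$ is stable for some $K\in L(H,U)$.
\item[\rm(c)] For each $p\in[2,\infty)$ there is a $(\g,p)$-stabilizing $R\in L(H,U)$.
\item[\rm(d)] There are finitely many $R_k\in L(H,U)$ such that the solution of $dX+\cala X\,dt=\sum_kR_kX\circ d\b_k$, with independent Brownian motions $\b_k$, satisfies $e^{\g t}X(t)\to0$ almost surely, for every $x\in H$.
\end{itemize}
\end{theorem}

The equivalence of (a) and (b) is the known Fattorini--Hautus test; see \cite{BaT}. The new implication is (b)$\Rightarrow$(c).

\subsection{The proof of Theorem \ref{t2}}

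The plan is easiest to see for one actuator $b$. Let $y\mapsto k(y)b$ be a stabilizing deterministic feedback, let $h$ be a functional with $h(b)=1$, and take
$$Ry=\big(\vp k(y)+2\vp^{-1}h(y)\big)b.$$
Up to terms of size $\vp|y|$ and multiples of $h(y)$, we have $Ry=0$ and $\frac12R^2y=k(y)b$. We shall choose $h$ so that the response of the system to $b$ is almost invisible to $h$, although $h(b)=1$. The multiples of $h(X)$ are then harmless. Several actuators are handled one at a time.

It suffices to consider $p>2$, which we fix. Write $\|Z\|_T=(\E\int_0^T|Z|^pdt)^{1/p}$. For $R\in L(H)$ of finite rank and predictable $H$-valued processes $v,w$, consider
\begin{equation}\label{e5}
dX+\La X\,dt=\big(\tfrac12R^2X+v\big)dt+(RX+w)\,d\b,\qquad X(0)=x.
\end{equation}
By the standard theory \cite[Chapter 7]{DZ}, this equation has a unique mild solution with continuous paths, and
\begin{equation}\label{e6}
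\E\sup_{t\le T}|X(t)|^p\le C_T\big(\E|x|^p+\|v\|_T^p+\|w\|_T^p\big),\qquad T<\infty,
\end{equation}
whenever the right side is finite. We call the pair $(\La,R)$ \emph{stable} if $\|X\|_\infty\le C|x|$ for all $x\in H$ when $v=w=0$. The first lemma is a variant of the Datko--Ichikawa argument \cite{Ic}.

\begin{lemma}\label{l1}
Let $(\La,R)$ be stable.
\begin{itemize}
\item[\rm(i)] There are $\delta>0$ and $\eta\in L^p(\Omega)$ such that, for $v=w=0$ and each $x$, almost surely $|X(t)|\le\eta e^{-\delta t}|x|$ for all $t\ge0$.
\item[\rm(ii)] There is $\Gamma>0$ such that $\|X\|_T\le\Gamma(|x|+\|v\|_T+\|w\|_T)$ for all $x,v,w,T$.
\end{itemize}
\end{lemma}

\begin{pf}
(i) Let $J(s)=\int_s^\infty\E|X|^pdt$. The Markov property gives $J(s)\le C_0\E|X(s)|^p=-C_0J'(s)$, and so $J(s)\le C_0e^{-s/C_0}|x|^p$. Apply \eqref{e6} from an initial time $s\in[n-1,n]$ and integrate in $s$. This gives $\E\sup_{[n,n+1]}|X|^p\le CJ(n-1)$ for $n\ge1$. Summing, we obtain for $0<p\delta<1/C_0$
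\begin{equation}\label{e7}
\E\sup_{t\ge0}e^{p\delta t}|X(t)|^p\le C|x|^p.
\end{equation}

To make the random constant independent of $x$, put $Z^x(t)=X(t)-{\bf1}_{[0,1)}(t)e^{-t\La}x$. By \eqref{e6} on $[0,1]$ and \eqref{e7} from time $1$ on,
$$\E\sup_{t\ge0}e^{p\delta t}|Z^x(t)|^p\le C\Big(|e^{-\La}x|^p+\int_0^1|Re^{-t\La}x|^pdt\Big).$$
Both $R$ and $e^{-\La}$ are Hilbert--Schmidt, the latter because it maps $H$ into $(H^2(\calo))^d$ and $d\le3$. Take $x=\sum_{j\le n}\xi_je_j$, where $\{e_j\}$ is an orthonormal basis of $H$, and integrate in $(\xi_j)$ against the standard Gaussian measure. The right side stays bounded as $n\to\infty$. By Jensen's inequality,
$$\eta_0=\sup_{t\ge0}e^{\delta t}\Big(\sum_j|Z^{e_j}(t)|^2\Big)^{1/2}\in L^p(\Omega).$$
By linearity and density, (i) holds with $\eta=\eta_0+C$.

(ii) By \eqref{e7}, choose $T_0$ so that $\E|X(T_0)|^p\le2^{-p}|x|^p$ when $v=w=0$. In the general case set $v=w=0$ after time $T$. Let $I_n=(nT_0,(n+1)T_0)$, let $x_n$ be the norm of $X(nT_0)$ in $L^p(\Omega;H)$, and let $z_n$ be the norm of $|v|+|w|$ in $L^p(\Omega\times I_n)$. On $I_n$, split $X$ into the unforced solution starting from $X(nT_0)$ and the forced solution starting from $0$. By \eqref{e6},
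$$x_{n+1}\le\tfrac12x_n+Cz_n,\qquad\|X\|_{L^p(\Omega\times I_n;H)}\le C(x_n+z_n).$$
Young's inequality in $\ell^p$ gives (ii).\qed
\end{pf}

In particular, $R$ is $(\g,p)$-stabilizing whenever $(\cala-\g,R)$ is stable. The next lemma is a small gain estimate. No bound on $\|h_n\|$ is required in it.

\begin{lemma}\label{l2}
Let $F\in L(H)$ and let $(\La-F,R_0)$ be stable, with constant $\Gamma$ in Lemma {\rm\ref{l1}(ii)}. Let $Y\subset H$ be a closed subspace, let $K\in L(H,Y)$ make $\La-K$ stable, and put $S(t)=e^{-t(\La-K)}$. Suppose that $h_n\in L(H,\rr^l)$ and the finite rank operators $R_n\in L(H,Y)$, $n\ge1$, satisfy
\begin{equation}\label{e8}
\sigma_n(t):=\|h_nS(t)\|_{L(Y,\rr^l)}\longrightarrow0\quad\mbox{in }L^1(0,\infty)\cap L^2(0,\infty),
\end{equation}
\begin{equation}\label{e9}
|(R_n-R_0)y|+\big|\big(\tfrac12R_n^2-\tfrac12R_0^2-F\big)y\big|\le\frac{|y|}{4\Gamma}+M|h_ny|,\qquad y\in H,
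\end{equation}
with $M$ independent of $n$. Then $(\La,R_n)$ is stable for all large $n$.
\end{lemma}

\begin{pf}
Let $dX+\La X\,dt=R_nX\circ d\b$, $X(0)=x$. For $T<\infty$, all norms below are finite by \eqref{e6}. The process $X$ solves \eqref{e5} for the pair $(\La-F,R_0)$, with $v=(\frac12R_n^2-\frac12R_0^2-F)X$ and $w=(R_n-R_0)X$. Lemma \ref{l1}(ii) and \eqref{e9} give
\begin{equation}\label{e10}
\|X\|_T\le2\Gamma|x|+4\Gamma M\|h_nX\|_T.
\end{equation}
On the other hand,
$$h_nX(t)=h_nS(t)x+\int_0^th_nS(t-s)\big(\tfrac12R_n^2-K\big)X(s)\,ds+\int_0^th_nS(t-s)R_nX(s)\,d\b(s).$$
The vectors $(\frac12R_n^2-K)X$ and $R_nX$ belong to $Y$. By \eqref{e9}, their norms are at most $M'(|X|+|h_nX|)$, with $M'$ independent of $n$. The Burkholder--Davis--Gundy inequality bounds the $p$-th moment of the stochastic integral by
$$c_p\,\E\Big(\int_0^t\sigma_n(t-s)^2|R_nX(s)|^2ds\Big)^{p/2}.$$
We use Young's convolution inequality in $L^{p/2}(0,T)$ for this term and in $L^p(0,T)$ for the drift term. The result is
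$$\|h_nX\|_T\le C\|h_n\|\,|x|+\theta_n\big(\|X\|_T+\|h_nX\|_T\big),\qquad\theta_n=M'\big(\|\sigma_n\|_{L^1}+c_p^{1/p}\|\sigma_n\|_{L^2}\big)\to0.$$
If $\theta_n\le\frac12$ and $16\Gamma M\theta_n\le1$, this and \eqref{e10} yield $\|X\|_T\le C_n|x|$ for all $T$.\qed
\end{pf}

We now find the functionals $h_n$. This is where the infinite dimension is used.

\begin{lemma}\label{l3}
Let $\La-K$ be stable and $S(t)=e^{-t(\La-K)}$. Let $U$ be a finite-dimensional subspace of $H$ which lies in no finite-dimensional invariant subspace of $\La-K$. Then there are a nonzero linear form $\ell$ on $U$ and $h_n\in L(H,\rr)$ such that $h_n|_U=\ell$ and \eqref{e8} holds with $Y=U$.
\end{lemma}

\begin{pf}
Let $b_1,\dots,b_m$ be a basis of $U$, and let $\|S(t)\|\le Ce^{-2\mu t}$ with $\mu>0$. For $h\in L(H,\rr)$ put
$$\mathcal Gh=\big(e^{\mu t}h(S(t)b_j)\big)_{j=1}^m\in L^2(0,\infty;\rr^m).$$
The map $\mathcal G$ is bounded. We claim that no constant $C$ satisfies $\|h|_U\|\le C\|\mathcal Gh\|$ for all $h$.

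Otherwise each $h(b_i)$ is a bounded linear function of $\mathcal Gh$. By the Hahn--Banach and Riesz theorems, there are then $w_{ij}\in L^2(0,\infty)$ with
$$b_i=\sum_{j=1}^m\int_0^\infty w_{ij}(t)e^{\mu t}S(t)b_j\,dt,\qquad i=1,\dots,m.$$
Thus $(b_1,\dots,b_m)$ is a fixed point of the operator $\mathcal T$ on $H\times\dots\times H$ whose entries are $\int_0^\infty w_{ij}(t)e^{\mu t}S(t)\,dt$. These integrals of compact operators converge in the operator norm. So $\mathcal T$ is compact and $\ker(I-\mathcal T)$ has finite dimension. This kernel is preserved by the componentwise action of $S(t)$, which commutes with $\mathcal T$. The components of its elements therefore span a finite-dimensional invariant subspace containing $U$. This contradiction proves the claim.

Hence there are $h_n'$ with $\|h_n'|_U\|=1$ and $\mathcal Gh_n'\to0$. Along a subsequence, $h_n'|_U\to\ell\ne0$. Add to $h_n'$ the composition of $\ell-h_n'|_U$ with the orthogonal projection on $U$. The resulting $h_n$ satisfy $h_n|_U=\ell$ and $\mathcal Gh_n\to0$. So $e^{\mu t}\sigma_n\to0$ in $L^2(0,\infty)$, which implies \eqref{e8}.\qed
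\end{pf}

\begin{proposition}\label{p1}
Let $U$ be a finite-dimensional subspace of $H$ which lies in no finite-dimensional invariant subspace of $\La$. If $\La-K$ is stable for some $K\in L(H,U)$, then $(\La,R)$ is stable for some $R\in L(H,U)$.
\end{proposition}

\begin{pf}
We argue by induction on $m=\dim U\ge1$, for all $\La$ at once. For a vector $b$ and a functional $k$, we write $bk$ for the operator $y\mapsto k(y)b$.

A finite-dimensional subspace containing $U$ is invariant for $\La$ if and only if it is invariant for $\La-K$. So Lemma \ref{l3} applies and provides $\ell$ and $h_n$. Let $U_0=\ker\ell$ and choose $b\in U$ with $\ell(b)=1$. Then $K=bk_0+K_0$, where $k_0=\ell\circ K$ and $K_0\in L(H,U_0)$.

\emph{Step 1. There are $k\in L(H,\rr)$ and $R_0\in L(H,U_0)$ such that $(\La-bk,R_0)$ is stable.}

If $m=1$, take $k=k_0$ and $R_0=0$. If $m\ge2$, fix $z\in U_0\setminus\{0\}$ and let $k_1=k_0+s\<\cdot,z\>$, where $s\ne0$ is so small that $\La-bk_1-K_0$ is still stable. Suppose that, for both $j=0$ and $j=1$, the space $U_0$ lies in a finite-dimensional invariant subspace $W_j$ of $\La-bk_j$. Then
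$$s|z|^2b=(\La-bk_0)z-(\La-bk_1)z\in W_0+W_1.$$
Since $\La W_j\subset W_j+\rr b$, the space $W_0+W_1$ is invariant for $\La$. It contains $U$, contrary to the assumption. Hence, for $k=k_0$ or $k=k_1$, the induction hypothesis applies to $\La-bk$, $U_0$ and $K_0$. It gives $R_0$.

\emph{Step 2. Replacement of the feedback $bk$ by noise.}

For $0<\vp\le1$ let
$$c_n=\vp k+2\vp^{-1}h_n,\qquad R_n=R_0+bc_n\in L(H,U).$$
Since $h_n(b)=1$ and $h_nR_0=0$, we have $c_n(b)=\vp k(b)+2\vp^{-1}$ and $c_nR_0=\vp kR_0$. Expanding the square,
$$R_n^2y-R_0^2y-2k(y)b=c_n(y)\big(R_0b+\vp k(b)b\big)+\vp k(R_0y)b+4\vp^{-2}h_n(y)b.$$
With $F=bk$, the left side of \eqref{e9} is therefore at most $C\vp|y|+C\vp^{-2}|h_ny|$, where $C$ depends only on $R_0,b,k$. Fix $\vp$ with $C\vp\le1/(4\Gamma)$, where $\Gamma$ belongs to the pair found in Step 1. Lemma \ref{l2} with $Y=U$ shows that $(\La,R_n)$ is stable for large $n$.\qed
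\end{pf}

We can now prove Theorem \ref{t2}. Assume (a). Let $P_u$ be the real spectral projector of $\cala$ for $\Res\lambda\le\g$. Condition (a) is the Hautus controllability condition for the matrix $\cala|_{P_uH}$ with the input map $P_u|_U$. Pole placement gives $K=KP_u\in L(H,U)$ such that $P_u(\cala-K)|_{P_uH}$ has its spectrum in $\Res\lambda>\g$. As $\cala-K$ is block triangular, (b) follows.

Proposition \ref{p1} and Lemma \ref{l1}(i), with $\La=\cala-\g$, give (b)$\Rightarrow$(c). Clearly (c) implies (d).

Finally, if (a) fails, there is $\vf\ne0$ orthogonal to $U$ with $\cala^*\vf=\lambda\vf$ and $\Res\lambda\le\g$. The noise terms in (d) and their It\^o corrections take values in $U$. Hence
\begin{equation}\label{e11}
|\<X(t),\vf\>|=e^{-t\,\Res\lambda}\,|\<x,\vf\>|,\qquad t\ge0,
\end{equation}
and (d) fails for every $x\in H$ with $\<x,\vf\>\ne0$.\qed

\subsection{The proof of Theorem \ref{t1}}

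The spectrum of $\cala$ is symmetric about the real axis, so $\cala$ and $\cala^*$ have the same eigenvalues with the same geometric multiplicities. If $\dim U<m(\g)$, some eigenspace of $\cala^*$ with $\Res\lambda\le\g$ therefore contains a nonzero vector orthogonal to $U$. Identity \eqref{e11}, which does not use (H), gives the second assertion.

If $m(\g)=0$, the first assertion holds with $R=0$. Otherwise it follows from Theorem \ref{t2} and the next lemma. Apart from (H), the lemma is known in deterministic stabilization \cite{BaT}.

\begin{lemma}\label{l4}
If $m=m(\g)\ge1$, there are $\phi_1,\dots,\phi_m\in C_0^\infty(\calo_0;\rr^d)$ such that $U$ satisfies {\rm(H)} and $\g<\g_U$. The same is true with the roles of $\cala$ and $\cala^*$ exchanged.
\end{lemma}

\begin{pf}
An eigenvector $\vf$ of $\cala$ or $\cala^*$ cannot vanish on $\calo_0$. Indeed, it solves $-\nu\Delta\vf\pm(f\cdot\na)\vf+c\vf=\na q$ with a matrix $c$ of class $C^1$. Let $\omega_{ij}=\partial_i\vf_j-\partial_j\vf_i$, so that $\Delta\vf_j=\sum_i\partial_i\omega_{ij}$. Taking the curl of the equation, we see that $Z=(\vf,\omega)$ belongs to $H^2_{\rm loc}$ and satisfies $|\Delta Z|\le C(|Z|+|\na Z|)$. By the classical unique continuation theorem \cite{Aro}, a vector valued solution of this inequality which vanishes on an open subset of the connected set $\calo$ vanishes identically.

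For each eigenvalue $\lambda$ of $\cala^*$ with $\Res\lambda\le\g$, take a basis $\vf_1,\dots,\vf_r$ of its eigenspace, so that $r\le m$, and put
$$D_\lambda(\phi_1,\dots,\phi_m)=\det\big(\<\phi_i,\vf_j\>\big)_{i,j=1}^r.$$
The $\vf_j$ are linearly independent on $\calo_0$. Hence $D_\lambda$ does not vanish identically on complex test fields in $\calo_0$ and, being multilinear, it does not vanish identically on real ones. A finite product of nonzero polynomial functions on a real vector space is nonzero. So there are real $\phi_i\in C_0^\infty(\calo_0;\rr^d)$ for which all $D_\lambda\ne0$. This gives $\g<\g_U$.

Every finite-dimensional invariant subspace of $\cala$ lies in the linear span $\mathcal M$ of the real and imaginary parts of the generalized eigenvectors. This span has at most countable dimension. The smooth divergence free fields supported in a closed ball of $\calo_0$ form an infinite-dimensional Fr\'echet space, whose dimension is uncountable by Baire's theorem. So one of them, $\psi=P\psi$, is not in $\mathcal M$. If $P\phi_1\in\mathcal M$, replace $\phi_1$ by $\phi_1+s\psi$ with a small $s\ne0$. The determinants remain nonzero, and (H) holds. The argument is symmetric in $\cala$ and $\cala^*$.\qed
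\end{pf}

\begin{remark}
Condition (H) cannot be omitted from Theorem \ref{t2}. Let $f=g=0$ and $\calo_0=\calo$. Let $\lambda_1<\lambda_2$ be the two smallest distinct eigenvalues of $\cala$, and let $U=\ker(\cala-\lambda_1)$, so that $\g_U=\lambda_2$. Every system in (d) preserves $U$, and the determinant of its flow on $U$ is $\exp(-\lambda_1t\dim U+\sum_k{\rm Tr}(R_k|_U)\b_k(t))$. Hence (d) fails for $\lambda_1<\g<\lambda_2$.
\end{remark}

\begin{remark}
In \cite{Bs} the decay estimate is stated with a nonrandom constant in place of $\eta$. If \eqref{e1} is unstable, that constant has to be read as random. Otherwise the Stroock--Varadhan support theorem, applied to the closed system for the first $N$ modes, would transfer the estimate to the uncontrolled equation.
\end{remark}

\section{The design of a noise controller with internal observation}

The sensors of Theorem \ref{t1}, like those of \cite{Bs}, use the velocity in the whole of $\calo$. We now build a controller which uses it only in $\calo_0$. We start from a finite-dimensional dynamic compensator, a classical device \cite{Sch}. We store its state in a few small vortices inside $\calo_0$, which yields a static feedback, and then convert that feedback into noise.

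Fix $\g>0$ and $p>2$. Let $\La=\cala-\g$, and let $a$ be its form on $V$. Let $\call$ be the space of all $P\phi$ with $\phi\in(L^2(\calo))^d$ vanishing outside $\calo_0$. A finite rank operator on $H$ is called \emph{local} if it and its adjoint have their ranges in $\call$. Equivalently, it is a finite sum of operators $\<\cdot,\zeta\>P\phi$ with $\zeta,\phi$ vanishing outside $\calo_0$.

The vortices are defined as follows. Given $l\ge1$, take $\xi_0\in\calo_0$ and divergence free fields $\psi_1,\dots,\psi_l\in C_0^\infty(\rr^d;\rr^d)$ which are orthonormal in $L^2$. For large $n$,
$$(\Psi_nz)(\xi)=n^{d/2}\sum_{i=1}^lz_i\psi_i(n(\xi-\xi_0))$$
defines an isometry $\Psi_n:\rr^l\to H$ with range in $C_0^\infty(\calo_0;\rr^d)$. Each $\psi_i$ has mean zero, being divergence free with compact support. So, for $y\in V\cap C_0^\infty(\calo;\rr^d)$,
\begin{equation}\label{e12}
|\Psi_n^*y|\le C_yn^{-d/2-1},\qquad\|\Psi_n\Psi_n^*y\|_V\le C_yn^{-d/2}.
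\end{equation}
By density, $\Psi_n^*\to0$ strongly on $H$, and ${\rm dist}_V(y,V\cap\ker\Psi_n^*)\to0$ for every $y\in V$.

\begin{lemma}\label{l5}
There is a local operator $F$ such that $\La-F$ is stable.
\end{lemma}

\begin{pf}
We may assume that $m(\g)\ge1$. Apply Lemma \ref{l4} and pole placement to $\cala$ and to $\cala^*$. We get finite rank operators $K,L$ such that $K$ and $L^*$ have ranges in $\call$, and $\La-K$, $\La-L$ are stable. On $V\times V$ consider the form of the system coupled with its observer,
$$\mathfrak b\big((y,z),(y',z')\big)=a(y,y')-\<Kz,y'\>+a(z,z')-\<Kz,z'\>+\<L(y-z),z'\>.$$
Call a closed subspace $\mathbb V\subset V\times V$ \emph{good} if, after complexification, the problem
\begin{equation}\label{e13}
Z\in\mathbb V,\qquad\mathfrak b(Z,Z')=\lambda\<Z,Z'\>\quad\mbox{for all }Z'\in\mathbb V
\end{equation}
has no nonzero solution with $\Res\lambda\le0$. The whole space is good. Indeed, for a solution $(y,z)$, subtracting the two equations gives $(\La-L)(y-z)=\lambda(y-z)$. So $y=z$, and then $(\La-K)y=\lambda y$ gives $y=0$.

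Suppose that $\mathbb V$ is good and that $\mathbb V_n\subset\mathbb V$ are closed subspaces with ${\rm dist}_{V\times V}(Z,\mathbb V_n)\to0$ for each $Z\in\mathbb V$. Then $\mathbb V_n$ is good for large $n$. If not, along a subsequence there are solutions $Z_n\in\mathbb V_n$ with $|Z_n|=1$ and $\Res\lambda_n\le0$. G\aa rding's inequality bounds $Z_n$ in $V\times V$, and hence bounds $\lambda_n=\mathfrak b(Z_n,Z_n)$. Along a further subsequence $\lambda_n$ converges, and $Z_n$ converges weakly in $\mathbb V$ and strongly in $H\times H$. Testing with $Z_n'\in\mathbb V_n$, where $Z_n'\to Z'$ in $\mathbb V$, we obtain a nonzero solution of \eqref{e13} with $\Res\lambda\le0$, a contradiction.

We use this twice. Let $H_l$ be the span of the first $l$ eigenvectors of $A$ and $P_l$ the orthogonal projector on it. First, $V\times H_l$ is good for some $l$. Fix this $l$ and identify $H_l$ with $\rr^l$. Next, $\mathbb V=(V\cap\ker\Psi^*)\times H_l$ is good for $\Psi=\Psi_n$ with $n$ large.

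Put $\Pi=\Psi\Psi^*$ and $Q=I-\Pi$. The map $JX=(QX,\Psi^*X)$ preserves the $L^2$ scalar product and sends $V$ onto $\mathbb V$. Expanding $a(QX,QX')$, we find
$$\mathfrak b(JX,JX')=a(X,X')-\<FX,X'\>,\qquad X,X'\in V,$$
where
$$F=\La\Pi+(\La^*\Pi)^*-\Pi\La\Pi+QK\Psi^*-\Psi P_l\big[(\La-K-L)\Psi^*+LQ\big].$$
The ranges of $\Psi$, $\La\Psi$, $\La^*\Psi$, $K$ and $L^*$ lie in $\call$, and $Q\call\subset\call$. So every term of $F$ is local. Since $\mathbb V$ is good, $\La-F$ has no eigenvalue with $\Res\lambda\le0$.\qed
\end{pf}

If $F=0$, no control is needed. Otherwise write $F=DG$, with $G\in L(H,\rr^r)$ and $D\in L(\rr^r,H)$ such that $D$ and $G^*$ have ranges in $\call$. Take now the isometries $\Psi_n:\rr^r\to H$, put $h_n=\Psi_n^*$, and define for $0<\vp\le1$ the local operators
$$R_n=2\vp^{-1}Dh_n+\vp\Psi_nG.$$
Since $h_n\Psi_n=I$,
$$\tfrac12R_n^2-F=2\vp^{-2}Dh_nDh_n+\Psi_nGDh_n+\tfrac12\vp^2\Psi_nG\Psi_nG.$$
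With $R_0=0$, the left side of \eqref{e9} is thus at most $C\vp|y|+C\vp^{-2}|h_ny|$, uniformly in $n$. So \eqref{e9} holds for a fixed small $\vp$.

For each $t>0$, the operator $e^{-t(\La-F)}$ is compact and $h_n\to0$ strongly, so $\|h_ne^{-t(\La-F)}\|\to0$. Dominated convergence gives \eqref{e8} with $Y=H$ and $K=F$. By Lemma \ref{l2}, $(\La,R_n)$ is stable for large $n$.

Finally, Lemma \ref{l1}(ii) shows that stability of a pair $(\La,R)$ survives a small change of $R$ in $L(H)$: the resulting terms $v,w$ are small multiples of $|X|$ in norm and can be absorbed. We may therefore replace the actuators and sensors of $R_n$ by test fields close to them in $L^2(\calo_0)$. With Lemma \ref{l1}(i), this proves the following result.

\begin{theorem}\label{t3}
For all $\g>0$ and $2\le p<\infty$ there are an integer $m$ and fields $\phi_i,\zeta_i\in C_0^\infty(\calo_0;\rr^d)$, $i=1,\dots,m$, for which the solution of \eqref{e3} satisfies \eqref{e4}.
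\end{theorem}

The integer $m$ given by this construction may exceed $m(\g)$.

\section{The nonlinear system and the smooth approximation of the noise}

The results of this section use only \eqref{e4}. They apply to the controllers of Theorems \ref{t1}, \ref{t2} and \ref{t3} alike.

\subsection{The Navier--Stokes equations}

Let $X_e\in C^2(\overline\calo;\rr^d)$ be a steady solution of the Navier--Stokes equations with no-slip boundary condition and a given force, and let $f=g=X_e$. When \eqref{e2} is applied to the deviation $X$ of the velocity from $X_e$, we get
\begin{equation}\label{e14}
dX+\cala X\,dt+B(X)\,dt=RX\circ d\b,\quad X(0)=x,\qquad B(y)=P\,\na\cdot(y\otimes y).
\end{equation}
Write $|y|_s=|A^sy|$ and set
$$\alpha=\frac d8,\qquad\kappa=\frac12-\alpha,\qquad W=D(A^{\alpha-\kappa}).$$
Thus $W=H$ if $d=2$ and $W=D(A^{1/4})$ if $d=3$. Following Fujita and Kato \cite{FK}, by a solution on $[0,\tau)$ we mean an adapted mild solution whose paths are continuous in $W$ on $[0,\tau)$, continuous in $D(A^\alpha)$ on $(0,\tau)$, and satisfy $t^\kappa|X(t)|_\alpha\to0$ as $t\to0$.

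\begin{theorem}\label{t4}
Let $R$ be a $(\g,p)$-stabilizing operator of finite rank, with $\g>0$ and $p>8$. There are $\rho,C>0$ with the following property. For each $x\in W$ there is a stopping time $\tau>0$ such that \eqref{e14} has a unique solution on $[0,\tau)$ and
$$\PP\big[\,\tau=\infty\mbox{ and }|X(t)|_W\le re^{-\g t},\ \forall t\ge0\,\big]\ge1-C\Big(\frac{|x|_W}r\Big)^p,\qquad0<r\le\rho.$$
\end{theorem}

\begin{pf}
Since $D(A^\alpha)\subset(L^4(\calo))^d$,
\begin{equation}\label{e15}
|B(y)-B(y')|_{-1/2}\le C(|y|_\alpha+|y'|_\alpha)|y-y'|_\alpha.
\end{equation}
Since $D(\cala)=D(\cala^*)=D(A)$, analyticity, interpolation and duality give
\begin{equation}\label{e16}
|e^{-t\cala}y|_{s'}\le C_Tt^{s-s'}|y|_s,\qquad-\tfrac12\le s\le s'\le\tfrac12,\quad0<t\le T.
\end{equation}
For $\theta\in\{0,\kappa\}$, let $E_\theta$ be the space of $y\in C([0,T];D(A^{\alpha-\theta}))$ such that $t^\theta y\in C([0,T];D(A^\alpha))$, with value $0$ at $t=0$ if $\theta=\kappa$. Its norm is $\sup_t(|y|_{\alpha-\theta}+t^\theta|y|_\alpha)$.

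\emph{The linear estimate.} Add to \eqref{e3} an adapted force $v$ such that $t^{2\theta}v\in C([0,T];V')$, again with value $0$ at $t=0$ if $\theta=\kappa$. Put $[v]=\sup_tt^{2\theta}|v|_{-1/2}$. The solution is $X=Z+I$, where
$$Z(t)=e^{-t\cala}x+\int_0^te^{-(t-s)\cala}v\,ds,\qquad I(t)=\int_0^te^{-(t-s)\cala}\big(\tfrac12R^2X\,ds+RX\,d\b\big).$$
Both $t^\theta\int_0^t(t-s)^{\kappa-1}s^{-2\theta}ds$ and $\int_0^t(t-s)^{\kappa+\theta-1}s^{-2\theta}ds$ are constant multiples of $t^{\kappa-\theta}$. So \eqref{e16} gives $Z\in E_\theta$ and $\|Z\|_{E_\theta}\le C_T(|x|_{\alpha-\theta}+[v])$.

Estimate \eqref{e6}, applied to $I$, gives $\E\sup|X|^p\le C_T\E\sup|Z|^p$. As $\alpha+1/p<1/2$, the factorization method \cite[Chapter 5]{DZ} and \eqref{e16} show that $I$ is continuous in $D(A^\alpha)$, with $\E\sup|I|_\alpha^p\le C_T\E\sup|X|^p$. Hence
\begin{equation}\label{e17}
\|X\|_{L^p(\Omega;E_\theta)}\le C_T\big\|\,|x|_{\alpha-\theta}+[v]\,\big\|_{L^p(\Omega)}.
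\end{equation}

Let $X^0$ be the solution with $v=0$. The same bounds, used on $[T-1,T]$, give $\E|X^0(T)|_\alpha^p\le C\E|X^0(T-1)|^p$ with $C$ independent of $T\ge1$. By \eqref{e4}, we can fix $T\ge1$ such that
\begin{equation}\label{e18}
\big(\E|X^0(T)|_\alpha^p\big)^{1/p}\le\tfrac14e^{-\g T}|x|_\alpha .
\end{equation}

\emph{The truncated equation.} Let $\pi$ be the projection of the Hilbert space $D(A^\alpha)$ onto its closed ball of radius $\rho$. Replace $B(y)$ by $B_\theta(t,y)=t^{-2\theta}B(\pi(t^\theta y))$, which equals $B(y)$ when $t^\theta|y|_\alpha\le\rho$. By \eqref{e15},
$$[B_\theta(\cdot,y)-B_\theta(\cdot,y')]\le C\rho\,\sup_tt^\theta|y-y'|_\alpha .$$
For small $\rho$, \eqref{e17} and the contraction principle give a unique adapted solution of the truncated equation in $L^p(\Omega;E_\theta)$. It satisfies
$$\|X\|_{L^p(\Omega;E_\theta)}\le C|x|_{\alpha-\theta},\qquad\|X-X^0\|_{L^p(\Omega;E_\theta)}\le C\rho|x|_{\alpha-\theta}.$$
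After decreasing $\rho$, \eqref{e18} yields $(\E|X(T)|_\alpha^p)^{1/p}\le\frac12e^{-\g T}|x|_\alpha$ when $\theta=0$. The same estimates hold for random initial data, with their $L^p(\Omega)$ norms on the right.

\emph{Removal of the truncation.} Solve the truncated equation with $\theta=\kappa$ on $[0,T]$, and then with $\theta=0$ on each $[nT,(n+1)T]$, $n\ge1$. By induction,
$$\big(\E|X(nT)|_\alpha^p\big)^{1/p}\le C2^{-n}e^{-\g nT}|x|_W,\qquad n\ge1.$$
Choose $c\ge1$ with $|\cdot|_W\le c|\cdot|_\alpha$ and put
$$\Theta=e^{\g T}\|X\|_{E_\kappa}+c\sum_{n\ge1}e^{\g(n+1)T}\|X(nT+\cdot)\|_{E_0}.$$
Then $\E\Theta^p\le C|x|_W^p$. Let $\tau$ be the first time at which $t^\theta|X(t)|_\alpha\ge\rho$, where $\theta=\kappa$ for $t\le T$ and $\theta=0$ afterwards. Then $\tau>0$, and $X$ solves \eqref{e14} on $[0,\tau)$. Any other solution satisfies the truncated equation until it reaches this threshold. So it coincides with $X$, by the contraction estimate with the forces stopped at that time.

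On the event $\{\Theta<r\}$, where $r\le\rho$, we have $\tau=\infty$ and $|X(t)|_W\le re^{-\g t}$ for all $t$. Chebyshev's inequality completes the proof.\qed
\end{pf}

\subsection{The piecewise linear approximation of the noise}

The reason given in \cite{Bs} for preferring Stratonovich noise is that it is the limit of regular signals. Convergence on bounded time intervals does not by itself give stability of the approximating system, but convergence of moments uniformly in $x$ does. Let $\b^\vp$ be the piecewise linear interpolation of $\b$ at the times $t_j=j\vp$.

\begin{proposition}\label{p2}
Let $R$ be a $(\g,p)$-stabilizing operator of finite rank, $p\ge2$. For all small $\vp>0$, the solution of $\dot X^\vp+\cala X^\vp=\dot\b^\vp RX^\vp$, $X^\vp(0)=x$, satisfies
$$\E\sup_{t\ge0}e^{p\g t}|X^\vp(t)|^p\le C_\vp|x|^p,\qquad x\in H.$$
\end{proposition}

\begin{pf}
Write $\|\cdot\|_{(p)}$ for the norm of $L^p(\Omega;H)$ and $\Delta_j=\b(t_{j+1})-\b(t_j)$. Let $X$ solve \eqref{e3}. We claim that both $Y=X^\vp$ and $Y=X$ satisfy
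$$Y(t_{j+1})=\big(e^{-\vp\cala}+\Delta_jR+\tfrac\vp2R^2\big)Y(t_j)+\mu_j+r_j,$$
where $\mu_j$ is $\mathcal F_{t_{j+1}}$-measurable, $\E[\mu_j|\mathcal F_{t_j}]=0$ and, uniformly in $j$ and $x$,
$$\|\mu_j\|_{(p)}\le o(\vp^{1/2})\|Y(t_j)\|_{(p)},\qquad\|r_j\|_{(p)}\le o(\vp)\|Y(t_j)\|_{(p)}.$$

Indeed, as $R$ has finite rank, $e^{-t\cala}Re^{-s\cala}\to R$ in norm when $s,t\to0$. The Dyson expansion of the one-step propagator of $X^\vp$ is therefore
$$e^{-\vp\cala}+\Delta_j(R+o(1))+\tfrac12\Delta_j^2(R^2+o(1))+O(|\Delta_j|^3e^{C|\Delta_j|}),$$
with deterministic $o(1)$ terms. We put $(\Delta_jo(1)+\frac12(\Delta_j^2-\vp)R^2)Y(t_j)$ into $\mu_j$ and the other errors into $r_j$. For $Y=X$, insert in the mild formula the bound
$$\|X(s)-e^{-(s-t_j)\cala}X(t_j)\|_{(p)}\le C\vp^{1/2}\|X(t_j)\|_{(p)},\qquad t_j\le s\le t_{j+1}.$$
The errors in the stochastic and in the drift integral are then $\mu_j$ and $r_j$. This proves the claim.

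Let $d_n=\|X^\vp(t_n)-X(t_n)\|_{(p)}$. Discrete variation of constants and Burkholder's inequality give
$$d_n^2\le C_T\,\vp\sum_{j<n}d_j^2+o(1)|x|^2,\qquad t_n\le T+1.$$
By Gronwall's lemma, $d_n\le o(1)|x|$ for these $n$. By \eqref{e4}, we can choose $T\ge1$ so that $\|X(t)\|_{(p)}\le\frac14e^{-\g t}|x|$ for $t\ge T$. For small $\vp$ and a grid point $t_n\in[T,T+1]$, we then have $\|X^\vp(t_n)\|_{(p)}\le\frac12e^{-\g t_n}|x|$ for all $x$.

By independence of the increments this estimate can be iterated, so $\sum_je^{p\g t_j}\E|X^\vp(t_j)|^p\le C_\vp|x|^p$. Finally, $|X^\vp(t)|\le Ce^{C|\Delta_j|}|X^\vp(t_j)|$ on $[t_j,t_{j+1}]$, and $\Delta_j$ is independent of $X^\vp(t_j)$. Summing over $j$ gives the result.\qed
\end{pf}

\section{Conclusions}

For the Oseen--Stokes system, a linear feedback multiplied by one Stratonovich noise reaches every exponential rate from an arbitrary open subset, with no more actuators than a deterministic feedback needs. For given actuators satisfying (H), the two kinds of feedback reach the same rates. With more actuators, the observation can be restricted to the control region. The linear stability persists under a fine piecewise linear approximation of the noise and, for $p>8$, gives local stability with high probability for the Navier--Stokes equations. The controllers depend on $\g$ and $p$, and we have not estimated the size of their gains.

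\end{document}
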